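# Privacy and coordination on one curve: A short proof of the Ghosh–Ligett equilibrium theorems

Claude

*Autonomous unpublished manuscript*

Ghosh and Ligett study a game in which $N$ agents decide whether to join a noisy computation, and each of the $n$ agents who join receives privacy $\varepsilon/n$. We give a short, self-contained proof of their theorems on the characterization, existence, multiplicity, monotonicity, uniqueness and large-population behavior of symmetric equilibria. The assumptions are theirs: privacy requirements are drawn independently from a distribution $F$ that is strictly increasing and continuously differentiable on its support, with density bounded by some $c$. We correct one endpoint clause that is false as originally stated.

The equilibria are the level sets of a single curve that does not depend on $\varepsilon$. This curve is the product of $t(1-F(t))$ and a non-decreasing factor, so it increases near zero for every $N$ at once. It follows in a few lines that the symmetric equilibrium is unique whenever $2c\varepsilon\le N(1-F(\varepsilon))$.

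## 1. INTRODUCTION

A person who contributes data to a noisy average is better protected when many others contribute too. If the noise is fixed in advance, her willingness to take part therefore depends on everyone else's. Ghosh and Ligett [2013a] model this as a Bayesian game, and show that it can have several equilibria, some of which lose participants when noise is added. They also show that a large population restores order: if $\varepsilon$ is below the top of the support of $F$, the symmetric equilibrium is eventually unique, and almost everyone joins.

Their proofs mostly fix the noise and look for a threshold at which expected privacy crosses the diagonal. The function being studied then changes with both $\varepsilon$ and $N$, and most results need their own crossing argument, with full participation as a separate case. For uniqueness, the function is differentiated and the derivative is bounded over the range where equilibria can lie. How much of this work is needed?

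**Our contributions.** We fix the threshold instead, and ask which $\varepsilon$ sustains it. The answer is a curve $T_N$, and three observations about it carry the analysis.

- Defined on the whole half-line, $T_N$ describes full, partial and zero participation by the one equation $T_N(t)=\varepsilon$.
- The best equilibrium is the first point at which $T_N$ reaches $\varepsilon$. Its monotonicity and its limit can be read off from this description.
- $T_N$ factors so that it is increasing on an initial interval that does not depend on $N$. A one-line inequality places every equilibrium in that interval under the condition in the abstract.

The original paper does not single out one of its ten theorems as the main one, so we treat all ten, using none of its lemmas. We write "GL 3.$x$" for its Theorem 3.$x$. Derivatives appear only in Theorem 3.5, whose statement is about a derivative. One clause of GL 3.8, on whether an interval contains its endpoint, is false; §3.2 gives a counterexample and the correct statement.

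The shorter argument also gives better bounds. For $\varepsilon$ below the top of the support, uniqueness holds once $N\ge 2c\varepsilon/(1-F(\varepsilon))$, whereas the original proof needs $N$ at least of order $c\varepsilon/(1-F(\varepsilon))^2$. For any $\varepsilon$ and $N\ge4c\varepsilon$, the expected number of agents who stay out of the best equilibrium is at most $2c\varepsilon$.

### 1.1. Related work

The model and the qualitative results are due to Ghosh and Ligett [2013a], and are also presented in [Ghosh and Ligett 2013b]. We know of no proof other than theirs. Later work on participation under privacy costs, such as [Sen et al. 2024; Bassily et al. 2026], analyzes different games.

Several of our ingredients occur in the original paper. On the support of $F$, our curve is the expression maximized in the proof of GL 3.8, and it reappears in the proof of GL 3.15. Our two lower bounds on it are rearrangements of inequalities in the proofs of GL 3.12 and GL 3.13. What we add is the use of this curve, extended beyond the support, as the only object of study, and the uniqueness argument from its factorization.

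Solving for the parameter that sustains a given level of adoption is the idea behind the fulfilled-expectations demand curve for network goods [Rohlfs 1974; Economides 1996; Easley and Kleinberg 2010, Ch. 17]. Comparing extreme equilibria through a first-passage formula follows Milgrom and Roberts [1994]. The function $t(1-F(t))$ is the posted-price revenue familiar from auction theory [Bulow and Roberts 1989]. The binomial reciprocal moment in Theorem 3.1 is classical [Chao and Strawderman 1972], and the random-order proof we give is folklore.

## 2. MODEL

There are $N\ge1$ agents, and an analyst announces a parameter $\varepsilon\ge0$. If $n$ agents join, each receives differential privacy $\varepsilon/n$, as happens when Laplace noise of scale $1/\varepsilon$ is added to a mean of values in $[0,1]$ [Dwork et al. 2006]. The value $\varepsilon=0$ is the limit of infinite noise.

**Privacy requirements.** Each agent $i$ privately observes a requirement $r_i$. The requirements are independent draws from a distribution $F$ supported on $[r_{\min},r_{\max}]$, where $0\le r_{\min}<r_{\max}\le\infty$. As in the original paper, $F$ has no atoms, is strictly increasing and continuously differentiable on its support, and has density bounded by a constant $c$. We regard $F$ as a distribution function on all of $[0,\infty)$. Thus $F(0)=0$, we have $F(t)<1$ exactly when $t<r_{\max}$, and

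$$0\le F(t)-F(s)\le c\,(t-s)\qquad\text{for } 0\le s\le t. \tag{1}$$

**Equilibria.** A strategy specifies the requirements at which an agent joins. Suppose all other agents use a given strategy. An agent who joins then receives expected privacy $\mathbb E[\varepsilon/n]$, where $n$ includes herself. The strategy is a *symmetric Bayes–Nash equilibrium* if it tells her to join exactly when $r_i$ is at least this expectation. Throughout, "equilibrium" means symmetric equilibrium.

**Cutoffs and thresholds.** The strategy with *cutoff* $t\ge0$ joins if and only if $r_i\ge t$. We write $p(t)$ for an agent's expected privacy when the others use it. We allow $t$ to lie outside the support of $F$. The corresponding *threshold*, in the sense of Ghosh and Ligett, is $r^*=\max(t,r_{\min})$ if $t\le r_{\max}$, and we set $r^*=\infty$ otherwise. Expected participation is $N(1-F(t))$, and an equilibrium is *non-trivial* if this is positive, that is, if $t<r_{\max}$.

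## 3. EQUILIBRIUM ANALYSIS

For $t\ge0$, define

$$T_N(t)=\frac{Nt}{1+F(t)+\dots+F(t)^{N-1}},\qquad R(t)=t\,(1-F(t)).$$

### 3.1. Characterizing symmetric equilibria

We begin by showing that $T_N(t)$ is the value of $\varepsilon$ that sustains the cutoff $t$.

**THEOREM 3.1 (GL 3.3).** *We have $p(t)=\frac{\varepsilon}{N}\big(1+F(t)+\dots+F(t)^{N-1}\big)$, and the equilibria correspond one-to-one with the cutoffs $t\ge0$ satisfying $T_N(t)=\varepsilon$. In particular:*

1. *$r_{\min}$ is an equilibrium threshold if and only if $\varepsilon/N\le r_{\min}$.*
2. *$r^*\in(r_{\min},r_{\max}]$ is an equilibrium threshold if and only if*
$$\frac{\varepsilon}{N}\cdot\frac{1-F(r^*)^N}{1-F(r^*)}=r^*,$$
*where the second fraction is read as $N$ when $F(r^*)=1$.*

PROOF. Suppose agent $i$ joins and the others use cutoff $t$. Line up all $N$ agents in a uniformly random order. Given the set of participants, $i$ is the first participant in line with probability $1/n$. On the other hand, she has exactly $k$ agents ahead of her with probability $1/N$ for each $k=0,\dots,N-1$, and these all stay out with probability $F(t)^k$. Hence $\mathbb E[1/n]=\frac1N\sum_{k<N}F(t)^k$.

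By definition, a strategy is an equilibrium exactly when it is the cutoff strategy for the expected privacy $t$ that it generates. The strategy determines this $t$, and the condition reads $t=p(t)$, that is, $T_N(t)=\varepsilon$. Statement 1 follows because $T_N(t)=Nt$ for $t\le r_{\min}$. Statement 2 is the equation $p(r^*)=r^*$. □

The next lemma collects the basic properties of the curve.

**LEMMA 3.2.**

- (a) *$T_N$ is continuous, $T_N(0)=0$, and $T_N(t)\ge t$, with equality for $t\ge r_{\max}$.*
- (b) *$T_{N+1}(t)\ge T_N(t)$, with strict inequality for $0<t<r_{\max}$.*
- (c) *For $t<r_{\max}$,*
$$T_N(t)=R(t)\cdot\frac{N}{1-F(t)^N}\ \ge\ N R(t).$$

PROOF. $T_N(t)$ is $t$ divided by the average of the first $N$ terms of $1,F(t),F(t)^2,\dots$. This average is continuous in $t$ and lies in $(0,1]$. It equals $1$ when $F(t)=1$, and strictly decreases with $N$ when $F(t)<1$. This gives (a) and (b). Summing the geometric series gives (c). □

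The set $\{t:T_N(t)\ge\varepsilon\}$ is closed and contains $\varepsilon$, by (a). If $t$ lies in this set, the intermediate value theorem gives an equilibrium cutoff in $[0,t]$. So an equilibrium always exists, and the smallest equilibrium cutoff is

$$t_b(N,\varepsilon)=\min\{t\ge0:\ T_N(t)\ge\varepsilon\}. \tag{2}$$

This is the *best* equilibrium, the one with the most participation. We denote its threshold by $r_b^*(N,\varepsilon)$.

### 3.2. Equilibrium existence

For which $\varepsilon$ is there a non-trivial equilibrium? By Theorem 3.1, these values form the image of $[0,r_{\max})$ under $T_N$. Let $\varepsilon_e(N)$ be the supremum of that image.

**THEOREM 3.3 (GL 3.7 and 3.8).**

1. *The values of $\varepsilon$ with a non-trivial equilibrium form an interval that contains $[0,r_{\max})$ and has endpoints $0$ and $\varepsilon_e(N)\ge r_{\max}$. The endpoint $\varepsilon_e(N)$ is non-decreasing in $N$.*
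2. *If $\varepsilon_e(N)>r_{\max}$, then this interval is closed and $\varepsilon_e(N+1)>\varepsilon_e(N)$.*
3. *Every $\varepsilon\ge r_{\max}$, except possibly $r_{\max}$ and $\varepsilon_e(N)$, has either no non-trivial equilibrium or at least two.*

PROOF. A continuous image of an interval is an interval, so statement 1 follows from Lemma 3.2(a) and (b).

Suppose $\varepsilon_e(N)>r_{\max}$, so that $r_{\max}$ is finite. Since $T_N(0)=0$ and $T_N(r_{\max})=r_{\max}$, the maximum of $T_N$ on $[0,r_{\max}]$ is attained at an interior point $t_0$, and equals $\varepsilon_e(N)$. With Lemma 3.2(b) at $t_0$, this proves statement 2. Moreover, $T_N$ takes each value in $(r_{\max},\varepsilon_e(N))$ on both $(0,t_0)$ and $(t_0,r_{\max})$. No $\varepsilon>\varepsilon_e(N)$ has a non-trivial equilibrium, so statement 3 follows. □

*Remark.* When $\varepsilon_e(N)=r_{\max}<\infty$, the interval contains its right endpoint exactly when $T_N(t)=r_{\max}$ for some $t<r_{\max}$. GL 3.8 asserts that the endpoint is always excluded in this case, and that clause is false. Take $N=2$ and $F$ uniform on $[1,2]$. Then $T_2(t)=2$ on all of $[1,2]$, so $\varepsilon_e(2)=r_{\max}=2$, yet every threshold in $[1,2)$ is a non-trivial equilibrium at $\varepsilon=2$.

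Also, the word "increasing" in GL 3.8 must in general be read weakly. For $F$ uniform on $[0,1]$, we have $\varepsilon_e(1)=\varepsilon_e(2)=1$.

### 3.3. Monotonicity

We next ask how equilibria move with the parameters, starting with the best one.

**THEOREM 3.4 (GL 3.10 and 3.14).** *The best threshold $r_b^*(N,\varepsilon)$ is non-decreasing in $\varepsilon$ and non-increasing in $N$. If it lies in $(r_{\min},r_{\max})$, then $r_b^*(N+1,\varepsilon)<r_b^*(N,\varepsilon)$.*

PROOF. The set in (2) shrinks as $\varepsilon$ grows, and grows with $N$ by Lemma 3.2(b). The threshold is a non-decreasing function of the cutoff. In the last case, the strict inequality in Lemma 3.2(b) shows that $t_b(N,\varepsilon)$ does not solve $T_{N+1}(t)=\varepsilon$, so the best cutoff strictly falls. □

Other equilibria can move the opposite way. Call a solution of $p(r)=r$ a *crossing* if it lies in $(r_{\min},r_{\max})$ and $p'(r)\ne1$. This is how we read the hypothesis of GL 3.11 that solutions are zero crossings rather than tangencies.

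**THEOREM 3.5 (GL 3.11).** *Let $r^*$ be a crossing. Some neighborhood of $r^*$ contains exactly one equilibrium threshold for each $\varepsilon'$ near $\varepsilon$. This threshold is strictly decreasing in $\varepsilon'$ if $p'(r^*)>1$, and strictly increasing if $p'(r^*)<1$. If every solution of $p(r)=r$ in $[r_{\min},r^*]$ is a crossing, the threshold also keeps its rank among the equilibria for $\varepsilon'$ near $\varepsilon$.*

PROOF. Differentiating the identity $p(r)T_N(r)=\varepsilon r$ at $r^*$ gives

$$r^*\,T_N'(r^*)=\varepsilon\,(1-p'(r^*)),$$

where $\varepsilon\ge r^*>0$. So $T_N$ is strictly monotone near $r^*$, in the direction given by the sign of $1-p'(r^*)$. The nearby equilibrium is its local inverse evaluated at $\varepsilon'$.

Under the last hypothesis, $T_N'\ne0$ at every equilibrium cutoff in $[0,r^*]$, since below $r_{\min}$ we have $T_N'=N$. These cutoffs are therefore isolated and finite in number, and each persists uniquely in a small open neighborhood. On the compact remainder of $[0,r^*]$, $T_N$ is bounded away from $\varepsilon$, so no new equilibrium appears there. □

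### 3.4. Uniqueness

We now use the factorization in Lemma 3.2(c). All of the dependence on $N$ lies in a factor that is non-decreasing in $t$, so $T_N$ increases wherever $R$ does.

**THEOREM 3.6.** *If $2c\varepsilon\le N(1-F(\varepsilon))$, then there is exactly one equilibrium, and it is non-trivial.*

PROOF. Let $0\le s<t\le 1/(2c)$. By (1), $F(t)\le ct\le\frac12$, so $t<r_{\max}$, and

$$R(t)-R(s)=(t-s)(1-F(t))-s\,(F(t)-F(s))\ \ge\ (t-s)(1-ct-cs)\ >\ 0.$$

By Lemma 3.2(c), $T_N$ is thus strictly increasing on $[0,1/(2c)]$. It remains to show that every equilibrium cutoff $t$ lies in this interval.

The hypothesis forces $F(\varepsilon)<1$, since otherwise it would give $\varepsilon=0$, and $F(0)=0$. So $t\le T_N(t)=\varepsilon<r_{\max}$, and

$$Nt\,(1-F(\varepsilon))\ \le\ NR(t)\ \le\ T_N(t)=\varepsilon\ \le\ \frac{N(1-F(\varepsilon))}{2c}.$$

Hence $t\le1/(2c)$. □

The two original uniqueness theorems follow by solving this one condition for $N$ and for $\varepsilon$.

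**COROLLARY 3.7 (GL 3.16 and 3.12).**

1. *For each $\varepsilon<r_{\max}$, there is a unique equilibrium, which is non-trivial, for all $N\ge 2c\varepsilon/(1-F(\varepsilon))$.*
2. *For each $N$ there is $\varepsilon_u(N)\in(0,r_{\max})$ such that the same holds for all $\varepsilon\in[0,\varepsilon_u(N)]$, and $\varepsilon_u(N)\to r_{\max}$ as $N\to\infty$.*

PROOF. The function $2c\varepsilon/(1-F(\varepsilon))$ increases continuously and strictly from $0$ to $\infty$ on $[0,r_{\max})$. Let $\varepsilon_u(N)$ be the point where it equals $N$, and apply Theorem 3.6. □

*Remark.* For $F(t)=1-e^{-t}$, the corollary gives uniqueness once $N\ge2\varepsilon e^{\varepsilon}$, where the original proof needs $N$ of order $\varepsilon e^{2\varepsilon}$. The growth rate $e^\varepsilon$ is correct up to polynomial factors. Indeed, Jensen's inequality gives $T_N(t)\le t\,\mathbb E[n]\le t(1+Ne^{-t})$. So if $\varepsilon>2$ and $e\varepsilon<N\le e^{\varepsilon-1}/\varepsilon$, then

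$$T_N(0)<\varepsilon,\qquad T_N(1)\ge N/e>\varepsilon,\qquad T_N(\varepsilon-1)\le\varepsilon-1/\varepsilon<\varepsilon,\qquad T_N(\varepsilon)\ge\varepsilon,$$

and there are at least three equilibria.

### 3.5. Equilibrium behavior with diverging $N$

Finally, we fix an arbitrary $\varepsilon$, possibly above $r_{\max}$, and let the population grow.

**THEOREM 3.8 (GL 3.13 and 3.15).** *Fix $\varepsilon\ge0$.*

1. *The best equilibrium is non-trivial for all large $N$. Its threshold tends to $r_{\min}$, and its expected participation is $(1-o(1))N$.*
2. *If $N\ge4c\varepsilon$, then the best equilibrium is non-trivial, $r_b^*\le\max(r_{\min},2\varepsilon/N)$, and at most $2c\varepsilon$ agents stay out in expectation.*

PROOF. For any $t\in(0,r_{\max})$, we have $T_N(t)\ge NR(t)\ge\varepsilon$ for large $N$, and then $t_b\le t$ by (2). So $t_b\to0$ and $F(t_b)\to0$, which proves statement 1.

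For statement 2, take $t=2\varepsilon/N$. Then $F(t)\le ct\le\frac12$, so $T_N(t)\ge NR(t)\ge Nt/2=\varepsilon$. Hence $t_b\le t<r_{\max}$, and $NF(t_b)\le Nct=2c\varepsilon$. □

Statement 1 uses only the continuity of $F$, and not its density, in keeping with the wording of GL 3.15.

## 4. FURTHER DIRECTIONS

### 4.1. Weaker assumptions

In Theorem 3.6, the density bound serves only to make $R$ increase near zero. If $F$ is merely continuous and $R$ is strictly increasing on $[0,\rho]$ for some $\rho\in(0,r_{\max})$, the same proof gives uniqueness whenever $\varepsilon\le N\rho(1-F(\varepsilon))$. When $r_{\min}>0$, one can always take $\rho=r_{\min}$. It would be interesting to characterize the continuous distributions with $r_{\min}=0$ for which Corollary 3.7(2) holds.

### 4.2. Other directions

We have considered only symmetric equilibria and privacy in expectation. Ghosh and Ligett also discuss the chance that realized privacy falls short of an agent's requirement, the effect of publishing participation counts, and the analyst's choice of $\varepsilon$. We have not addressed these questions. For the last of them, it may be easier to optimize over the cutoff $t$, since the noise parameter $T_N(t)$ and the expected sample size $N(1-F(t))$ are then both explicit.
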